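# A SHORT PROOF OF THE SEPARATION THEOREM FOR WEAKLY CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short self-contained proof of the theorem of G. E. Ivanov and M. S. Lopushanski on separation by the boundary of a shifted quasiball. The theorem concerns a parabolic and boundedly uniformly convex quasiball $M$ in a Banach space, a closed set $A$ that is weakly convex with respect to $M$, and a closed convex summand $C$ of $-rM$, where $0<r<1$. Both of its cases are proved under the original assumptions. In the first, the $M$-distance from $C$ to $A$ is positive. In the second, $C$ has a nonempty interior disjoint from $A$, the set $A$ is $M$-quasibounded, and $M$ is boundedly uniformly smooth. The only outside tools are the Baire theorem and the existence of supporting functionals.

## 1. Introduction

When one of two disjoint sets is not convex, a separating hyperplane need not exist. A sphere can take its place if the first set is weakly convex and the second is strongly convex with a smaller radius. This note gives an elementary proof of a general theorem of this kind, in which the ball may be nonsymmetric and unbounded.

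Throughout, $E$ is a real Banach space. We write $\operatorname{int}A$ and $\partial A$ for the interior and the boundary of a set $A$, and $\langle p,x\rangle$ for the value of $p\in E^*$ at $x\in E$. The closed ball with center $a$ and radius $r$ is $\mathfrak B_r(a)$, and $\mathfrak B_r=\mathfrak B_r(0)$. Sums and differences of sets are taken elementwise. A set $C$ is a *summand* of a set $M$ if $C+C'=M$ for some set $C'$.

Weakly convex sets go back to H. Federer [5] and J.-P. Vial [16]. They were studied in Hilbert spaces by F. H. Clarke, R. J. Stern, and P. R. Wolenski [4], and in uniformly convex spaces by F. Bernard, L. Thibault, and N. Zlateva [2]. Separation by a sphere was obtained by G. E. Ivanov [6, Theorem 1.18.2] in a Hilbert space, and by M. V. Balashov and G. E. Ivanov [1] for sets in Banach spaces that are weakly convex in the sense of Vial. The theorem proved below is the main result of G. E. Ivanov and M. S. Lopushanski [11, Theorem 3.1]. Related results on separation and on normals to weakly convex sets appear in [12, 14]. The full texts of these two papers were not available to us, and we compare our argument with that of [11].

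The proof in [11] imports from earlier papers a theorem on the Chebyshev layer, a theorem on the closest points of two sets, a lemma on the point of contact, and the reflexivity of $E$. For touching sets, it then shows that the contingent cone to $A$ is convex and approximates $A$ by this cone through a recursive construction. Finally, it separates the cone from $C$ by a functional and converts the functional into a proximal normal.

None of these steps is needed here. We replace them by two observations.

- An *almost* closest pair of points with an *exact* common normal is enough, and the definition of a summand produces such a pair directly (Lemma 4.5).
- If the sets touch, we shrink $C$ toward an interior point until its $M$-distance to $A$ equals $1/n!$. The resulting common normals have a subsequence that converges *in norm*, and its limit gives the separating quasiballs.

The remaining ingredients are known, and we prove them in the form we need. Lemma 4.2 is a version of [11, Lemma 5.5(1)], which comes from [7]. Lemma 4.3 rests on the category argument of S. B. Stechkin [15], extended to quasiballs in [7]. Enlarging $C$ to a quasiball and shrinking it to a point are devices used in [11], in the proofs of Theorem 3.1 and Lemma 7.3, respectively. Inequality (5.5) expresses the familiar subtraction of radii in a Minkowski sum (cf. [9, 16]), and the passage to (5.6) is the standard use of the modulus of smoothness (cf. [11, Lemma 5.6] and [13]). The convergence of the normals is analogous to the strong convergence of Yosida approximations [3].

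## 2. Theorem on Separation for Prox-Regular Sets

Let $P(x,A)$ be the set of points of $A$ nearest to $x$, and let $N(a,A)$ consist of those $z$ for which $a\in P(a+tz,A)$ with some $t>0$. The set $A$ is *uniformly $R$-prox-regular* if $P(a+Rz,A)=\{a\}$ whenever $a\in A$, $z\in N(a,A)$, and $\|z\|<1$.

**Theorem 2.1** ([11, Theorem 2.1]). *Suppose that $E$ is uniformly convex and uniformly smooth and that $0<r<R$. Let $A$ be a closed uniformly $R$-prox-regular set, and let $C$ be a closed convex summand of $\mathfrak B_r$ whose interior is nonempty and does not meet $A$. Then, for some $a,c\in E$,*
$$\operatorname{int}C\subset\operatorname{int}\mathfrak B_r(c)\subset\operatorname{int}\mathfrak B_R(a)\subset E\setminus A .$$

This is a special case of Theorem 3.1 (see Remark 3.2).

## 3. Theorem on Separation for Weakly Convex Sets

We use the terminology of [8, 11]. A *quasiball* is a closed convex set $M\ne E$ with $0\in\operatorname{int}M$. Its *Minkowski function*
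$$\mu(x)=\inf\{t>0:\ x\in tM\}$$
is nonnegative and sublinear. The sets $M$, $\operatorname{int}M$, and $\partial M$ are given by $\mu\le1$, $\mu<1$, and $\mu=1$, respectively. The number $\sigma=\inf_{x\in\partial M}\|x\|$ is positive, and $\mu(x)\le\|x\|/\sigma$ for all $x$.

A quasiball $M$ is called

- *parabolic* if $(b+\frac12M)\setminus M$ is bounded for every $b\in E$;
- *boundedly uniformly convex* if for all $\varepsilon,R>0$ there is $\delta>0$ such that $\mathfrak B_\delta\big(\frac{x+y}2\big)\subset M$ whenever $x,y\in M\cap\mathfrak B_R$ and $\|x-y\|\ge\varepsilon$;
- *boundedly uniformly smooth* if $\beta(t,R)=o(t)$ as $t\to+0$ for every $R>\sigma$, where
$$\beta(t,R)=\sup\Big\{\frac{\mu(z+h)+\mu(z-h)}2-1:\ z\in\partial M\cap\mathfrak B_R,\ \|h\|\le t\Big\}.\tag{3.1}$$

The *$M$-distances* to a set $A$ from a point $x$ and from a set $C$ are
$$\varrho_M(x,A)=\inf_{a\in A}\mu(x-a),\qquad \varrho_M(C,A)=\inf_{x\in C}\varrho_M(x,A).$$
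For nonempty $A$, both $\mu$ and $\varrho_M(\cdot,A)$ are Lipschitz with constant $1/\sigma$. A point $a\in A$ is an *$M$-projection* of $x$ if $\mu(x-a)=\varrho_M(x,A)$. The set $N^1_M(a,A)$ of *unit proximal normals* consists of all $z\in\partial M$ such that $a$ is an $M$-projection of $a+tz$ for some $t>0$.

A set $A$ is *weakly convex* with respect to $M$ if
$$\varrho_M(a+z,A)\ge1\qquad\forall a\in A,\quad\forall z\in N_M^1(a,A).\tag{3.2}$$
It is *$M$-quasibounded* if $\varrho_M(x,A)>0$ for all $x\notin A$ and
$$\sup\{\|z\|:\ z\in N^1_M(a,A),\ a\in A\cap\mathfrak B_R\}<+\infty\qquad\forall R\ge0 .$$
The class of closed sets satisfying (3.2) is denoted by $\mathcal{WC}(M)$, and the class of closed convex summands of $-rM$ by $\mathcal{SC}(-rM)$.

**Theorem 3.1** (on separation [11, Theorem 3.1]). *Suppose that the quasiball $M$ is parabolic and boundedly uniformly convex, $0<r<1$, $A\in\mathcal{WC}(M)$, and $C\in\mathcal{SC}(-rM)$. Suppose also that one of the following holds:*

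1. *$\varrho_M(C,A)>0$;*
2. *$\operatorname{int}C$ is nonempty and does not meet $A$, the set $A$ is $M$-quasibounded, and $M$ is boundedly uniformly smooth.*

*Then, for some $a,c\in E$,*
$$\operatorname{int}C\subset c-\operatorname{int}rM\subset a-\operatorname{int}M\subset E\setminus A .$$

**Remark 3.1.** It suffices to find $a$ and $c$ such that
$$C\subset c-rM,\qquad \mu(a-c)\le1-r,\qquad \varrho_M(a,A)\ge1 .\tag{3.3}$$
Indeed, the second relation gives $c-rM\subset a-M$, the third says that $a-\operatorname{int}M$ misses $A$, and it remains to pass to interiors.

**Remark 3.2.** Under the assumptions of Theorem 2.1, the ball $M=\mathfrak B_R$ is parabolic, boundedly uniformly convex, and boundedly uniformly smooth, and every closed set is $M$-quasibounded. If $z\in N^1_M(a,A)$, then prox-regularity gives $\varrho_M(a+tz,A)=t$ for $0<t<1$, and (3.2) follows as $t\to1$. So Theorem 2.1 is obtained from case (2) of Theorem 3.1 with $r/R$ in place of $r$.

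## 4. Auxiliary Results

From now on, $M$ is a parabolic and boundedly uniformly convex quasiball, and $A\in\mathcal{WC}(M)$ is nonempty. We abbreviate $\varrho(x)=\varrho_M(x,A)$ and $\varrho(C)=\varrho_M(C,A)$.

Bounded uniform convexity and parabolicity will be used only through the next two lemmas.

**Lemma 4.1.** *Let $\theta\in(0,1)$, let the sequence $\{z_n\}$ be bounded, and let*
$$\mu(z_n)\le1+o(1),\qquad\mu(z_n+h_n)\le1+o(1),\qquad\mu(z_n+\theta h_n)\ge1-o(1).$$
*Then $h_n\to0$.*

*Proof.* The functions $\varphi_n(t)=\mu(z_n+th_n)$ are convex, so the three inequalities imply that $\varphi_n\to1$ uniformly on $[0,1]$. Suppose that $\|h_n\|\ge\varepsilon>0$ along a subsequence. Take the initial piece of length $\varepsilon$ of the segment $[z_n,z_n+h_n]$ and divide it by $\max_{[0,1]}\varphi_n$. The resulting segments lie in a bounded part of $M$, their lengths tend to $\varepsilon$, and their midpoints $y_n$ satisfy $\mu(y_n)\to1$.

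By bounded uniform convexity, $\mathfrak B_\delta(y_n)\subset M$ for some $\delta>0$ and all large $n$. Since $\{y_n\}$ is bounded, this gives $(1+\delta')y_n\in M$ for a fixed $\delta'>0$, which contradicts $\mu(y_n)\to1$. $\square$

**Lemma 4.2.** *If $b\in E$ and $\limsup\mu(u_n)<\liminf\mu(u_n+b)$, then the sequence $\{u_n\}$ is bounded.*

*Proof.* Choose $0<\lambda<\Lambda$ so that $\mu(u_n)\le\lambda$ and $\mu(u_n+b)\ge\Lambda$ for large $n$. Fix $k\ge1$ with $k(\Lambda-\lambda)>2\lambda$. Since $k(u_n+b)=(u_n+kb)+(k-1)u_n$, we have
$$\mu(u_n+kb)\ge k\Lambda-(k-1)\lambda>2\lambda .$$
Hence $(u_n+kb)/(2\lambda)$ lies in the bounded set $\big(\frac{k}{2\lambda}b+\frac12M\big)\setminus M$ for large $n$. $\square$

**Lemma 4.3.** *Suppose that $\varrho$ is not identically zero. Then*

1. *there is a point $w$ with $\varrho(w)\ge1$;*
2. *every $x$ with $0<\varrho(x)<1$ is a limit of points $y=a+\varrho(y)z$, where $a\in A$ and $z\in N^1_M(a,A)$.*

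*Proof.* The function $\varrho$ is continuous and vanishes on $A$, so $U=\{x:0<\varrho(x)<\sup_E\varrho\}$ is open and nonempty. If $y\in U$ has an $M$-projection $a$, then $z=(y-a)/\varrho(y)$ belongs to $N^1_M(a,A)$, and $\varrho(a+z)\ge1$ by (3.2). Therefore, both assertions follow once we show that such points $y$ are dense in $U$.

For $\eta>0$ and $k\in\mathbb N$, put
$$A_\eta(x)=\{a\in A:\ \mu(x-a)<\varrho(x)+\eta\},\qquad G_k=\{x\in U:\ \operatorname{diam}A_\eta(x)<1/k\ \text{ for some }\eta>0\}.$$
At a point of $\bigcap_kG_k$, every minimizing sequence is a Cauchy sequence, so an $M$-projection exists. Each $G_k$ is open, because $A_{\eta/2}(y)\subset A_\eta(x)$ for $\|y-x\|\le\sigma\eta/4$. By the Baire theorem, it remains to check that $G_k$ is dense in $U$.

Let $x\in U$ and $s=\varrho(x)$, and choose $a_n\in A$ with $\mu(x-a_n)\to s$. There is a point $x'$ with $\varrho(x')>s$, so $\{x-a_n\}$ is bounded by Lemma 4.2 with $b=x'-x$. Hence, if $\theta\in(0,1)$ is close enough to $1$, all the points $y_n=a_n+\theta(x-a_n)$ lie in a prescribed neighborhood of $x$. Take any $a_n'\in A_{1/n}(y_n)$ and set
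$$z_n=\frac{x-a_n}{s},\qquad h_n=\frac{a_n-a'_n}{\theta s}.$$
Then $\mu(z_n)\to1$ and
$$\mu(z_n+h_n)=\frac{\mu(y_n-a'_n)}{\theta s}\le\frac{\mu(y_n-a_n)+1/n}{\theta s}\to1,\qquad\mu(z_n+\theta h_n)=\frac{\mu(x-a'_n)}{s}\ge1 .$$
By Lemma 4.1, $a_n-a_n'\to0$. As the points $a_n'$ were arbitrary, $\operatorname{diam}A_{1/n}(y_n)\to0$. Thus, $y_n\in G_k$ for large $n$. $\square$

For $r\in(0,1)$, we call a convex set $C$ an *$r$-summand* if
$$D-C=rM\quad\text{for some set }D\subset E.\tag{4.1}$$
In this case, $C\subset d-rM$ for every $d\in D$. Points, shifts of $-rM$, and sets of the class $\mathcal{SC}(-rM)$ are $r$-summands.

**Lemma 4.4.** *If $C_0$ and $C_1$ are $r$-summands, then so is $C_t=(1-t)C_0+tC_1$ for each $t\in[0,1]$, and the function $t\mapsto\varrho(C_t)$ is continuous.*

*Proof.* If $D_i-C_i=rM$ for $i=0,1$, then $(1-t)D_0+tD_1-C_t=rM$. Fix $x_0\in C_0$ and $d_1\in D_1$. For every $y\in C_1$, we have $\mu(x_0-y)\le L:=\mu(x_0-d_1)+r$.

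Let $0\le\tau<t\le1$. Adding $(t-\tau)(x_0-y)$ to a point $(1-t)x+ty$, where $x\in C_0$ and $y\in C_1$, gives a point of $C_\tau$, since $C_0$ is convex. Hence
$$\varrho(C_\tau)\le\varrho(C_t)+L(t-\tau).$$
Interchanging $C_0$ and $C_1$, we get $\varrho(C_t)\le\varrho(C_\tau)+L'(t-\tau)$ with another constant $L'$. $\square$

The next lemma takes the place of the theorem on closest points (see [10] and [11, Theorem 5.2]).

**Lemma 4.5** (on a common normal). *Let $C$ be an $r$-summand, and let $s=\varrho(C)$ satisfy $0<s<1-r$. Then for every $\varepsilon>0$ there are $a\in A$, $c\in C$, and $z\in N^1_M(a,A)$ such that*
$$C\subset c+rz-rM,\qquad\|c-a-sz\|<\varepsilon .$$

*Proof.* Choose $x_n\in C$ with $\varrho(x_n)\to s$. Lemma 4.3(2) provides $a_n\in A$, $z_n\in N^1_M(a_n,A)$, and numbers $s_n\to s$ such that $x_n-a_n-s_nz_n\to0$. In particular, $\mu(x_n-a_n)\to s<1-r$. On the other hand, for $w$ from Lemma 4.3(1) and a fixed $d\in D$,
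$$\mu(x_n-a_n+w-d)\ge\mu(w-a_n)-\mu(d-x_n)\ge1-r .$$
By Lemma 4.2, the sequence $\{x_n-a_n\}$ is bounded. Hence $\{z_n\}$ is bounded and
$$x_n-a_n-sz_n\to0.\tag{4.2}$$

Using (4.1), write $rz_n=d_n-c_n$ with $d_n\in D$ and $c_n\in C$. Then $C\subset d_n-rM=c_n+rz_n-rM$. Put $h_n=(c_n-x_n)/r$. We have
$$\mu(z_n+h_n)=\frac{\mu(d_n-x_n)}r\le1 .$$
The point $x_n+srh_n=(1-s)x_n+sc_n$ lies in $C$, so by (4.2)
$$s\le\mu(x_n+srh_n-a_n)=s\,\mu(z_n+rh_n)+o(1).$$
Lemma 4.1 with $\theta=r$ shows that $c_n-x_n\to0$. Thus, $c_n-a_n-sz_n\to0$, and the triple $a_n,c_n,z_n$ has the required properties for large $n$. $\square$

## 5. Proof of Theorem 3.1

We look for points satisfying (3.3). Fix $d$ with $C\subset d-rM$. If $\varrho_M(d,A)\ge1$, and in particular if $A$ is empty, we take $a=c=d$. So assume that $A\neq\emptyset$ and $\varrho(d)<1$.

**(1)** Let $\varrho(C)>0$. Choose $a'\in A$ with $\mu(d-a')<1$. The point $d-r(d-a')$ lies in $d-rM$, whence
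$$\varrho(d-rM)\le(1-r)\mu(d-a')<1-r .$$
By Lemma 4.4, for some $t\in[0,1]$ the $r$-summand $C_t=(1-t)C+t(d-rM)$ satisfies $0<s:=\varrho(C_t)<1-r$. Note that $C\subset C_t$.

Apply Lemma 4.5 to $C_t$ with $\varepsilon=\sigma s$, denote the resulting triple by $a_0,c_0,z$, and put $a=a_0+z$ and $c=c_0+rz$. Then $C\subset c-rM$, and $\varrho(a)\ge1$ by (3.2). Finally,
$$\mu(a-c)\le\mu\big((1-r-s)z\big)+\mu(a_0+sz-c_0)\le(1-r-s)+s=1-r .$$
This proves (3.3).

**(2)** Let condition (2) hold. By the previous part, we may assume that $\varrho(C)=0$. Shifting $A$, $C$, and $d$ by the same vector, we may also assume that $\mathfrak B_\delta\subset C$ for some $\delta>0$. Then $0\notin A$, and $\varrho(0)>0$ because $A$ is $M$-quasibounded.

Put $s_n=1/n!$, where $n$ is so large that $s_n<\min\{\varrho(0),1-r\}$. Lemma 4.4, applied to $C$ and $\{0\}$, gives $t_n\in(0,1)$ with $\varrho((1-t_n)C)=s_n$. The set $(1-t_n)C$ is a $(1-t_n)r$-summand. Applying Lemma 4.5 to it, with $(1-t_n)r$ in place of $r$, we find $a_n\in A$, $c_n\in C$, and $z_n\in N^1_M(a_n,A)$ such that
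$$C\subset c_n+rz_n-rM,\qquad\varrho(a_n+z_n)\ge1,\tag{5.1}$$
$$(1-t_n)c_n-a_n=s_nz_n+e_n,\qquad\|e_n\|=o(s_n).\tag{5.2}$$
Our aim is to pass to the limit in (5.1).

**(a)** *The sequences are bounded.* Since $(1-t_n)c_n\in C\subset d-rM$, relation (5.2) gives $\mu(d-a_n)\le r+o(1)$. Also, $\mu(w-a_n)\ge1$ for the point $w$ of Lemma 4.3(1). So $\{a_n\}$ is bounded by Lemma 4.2, and then $\{z_n\}$ is bounded because $A$ is $M$-quasibounded.

The open ball with center $(1-t_n)c_n$ and radius $t_n\delta$ lies in $\operatorname{int}C$ and therefore does not contain $a_n$. By (5.2), $t_n\delta\le\|s_nz_n+e_n\|$, that is, $t_n=O(s_n)$. Now (5.2) shows that $\{c_n\}$ is bounded and that
$$b_n:=a_n-c_n=s_n(v_n-z_n)=O(s_n),\qquad\text{where }\ v_n=-\frac{t_nc_n+e_n}{s_n}.\tag{5.3}$$

**(b)** *The points $a_n$ and $c_n$ converge.* By (5.1), for all $m$ and $n$,
$$\mu(z_m+a_m-a_n)\ge1,\qquad\mu(rz_m+c_m-c_n)\le r.\tag{5.4}$$
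Since $b_n\to0$, the vector $h=(c_m-c_n)/r$ satisfies
$$\mu(z_m+h)\le1,\qquad\mu(z_m+rh)\ge1-o(1)\quad\text{as }m,n\to\infty .$$
Lemma 4.1, applied along any sequence of pairs $(m,n)$ with $m,n\to\infty$, shows that $\{c_n\}$ is a Cauchy sequence. Hence $c_n$ and $a_n$ have a common limit $a_0$. We restrict the indices to an infinite set along which the bounded sequence $t_n/s_n$ converges. Then $v_n$ converges as well.

**(c)** *The normals $z_n$ converge.* By (5.4) and the subadditivity of $\mu$,
$$\mu\big((1-r)z_m+b_m-b_n\big)\ge1-r.\tag{5.5}$$
Let $p_m$ be a supporting functional to $M$ at $z_m$, so that $\langle p_m,z_m\rangle=1$ and $\langle p_m,\cdot\rangle\le\mu$. In particular, $\|p_m\|\le1/\sigma$. Fix $R>\sigma$ with $\|z_m\|\le R$ for all $m$. By (3.1), for every $h\in E$,
$$\mu(z_m+h)\le2+2\beta(\|h\|,R)-\mu(z_m-h)\le1+\langle p_m,h\rangle+2\beta(\|h\|,R).$$
Take $h=(b_m-b_n)/(1-r)$. The left-hand side is at least $1$ by (5.5), and $\|h\|=O(s_k)$ by (5.3), where $k=\min\{m,n\}$. As $\beta(t,R)=o(t)$, there is a sequence $\varepsilon_k\to0$ such that
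$$\langle p_m,b_n-b_m\rangle\le\varepsilon_ks_k,\qquad k=\min\{m,n\}.\tag{5.6}$$

We use (5.6) twice. First, fix $m$ and let $n\to\infty$. Since $b_n\to0$ and $b_m=s_m(v_m-z_m)$, we get
$$\langle p_m,v_m\rangle\ge1-\varepsilon_m .$$
Second, let $m>n$ and divide (5.6) by $s_n$. Since $s_m/s_n\le1/n$, we get
$$\langle p_m,v_n-z_n\rangle\le\varepsilon_n+O(1/n).$$
Because $v_n-v_m\to0$, these two estimates give $\langle p_m,z_n\rangle\ge1-o(1)$ as $m>n\to\infty$. Therefore,
$$\mu\Big(\frac{z_m+z_n}2\Big)\ge\frac{1+\langle p_m,z_n\rangle}{2}\ge1-o(1).$$
By Lemma 4.1 with $\theta=1/2$, the vectors $z_n$ form a Cauchy sequence. Let $z\in\partial M$ be its limit.

Passing to the limit in (5.1), we obtain $C\subset a_0+rz-rM$ and $\varrho(a_0+z)\ge1$. So (3.3) holds with $a=a_0+z$ and $c=a_0+rz$. $\square$

**Remark 5.1.** The smoothness of $M$ was used only in step (c). If $\dim E<\infty$, compactness replaces this step, so the smoothness assumption can be omitted from condition (2).
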